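# Duality for Weighted Sums of Linear Fractional Functionals

Claude

*Autonomous unpublished manuscript*

**Summary:** Swarup's duality theorem for one linear ratio is extended to the program

$$\text{Maximise } Z=\sum_{i=1}^k w_i\frac{c_i'x}{d_i'x}\quad\text{subject to } Ax=b,\ x\ge 0,$$

where the feasible set is a polytope with $V$ vertices on which the denominators are positive. The dual has $N$ blocks of constraints of Swarup's type, and its objective is a supremum over $2k$ variables. For $N$ large enough it attains the primal optimum. For $k=2$ and arbitrary real data, the least such $N$ has mean $O(\log 2\kappa\cdot\log 2V)$ over $w\in[1,2]^2$, where $\kappa$ is the spread of the quotient of the denominators. The order $\log V$ is best possible. For fixed $k$ and integer data with minors bounded by $2^L$, it is polynomial in $L/\delta$ for all $w\in[1,2]^k$ outside a set of volume $\delta$. Neither bound holds for every weight.

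**Zusammenfassung:** Der Dualitätssatz von Swarup wird auf gewichtete Summen von $k$ linearen Quotienten mit positiven Nennern über einem Polytop mit $V$ Ecken erweitert. Für $k=2$ genügen im Mittel über die Gewichte $O(\log 2\kappa\cdot\log 2V)$ Blöcke dualer Variablen, wobei $\kappa$ die Schwankung des Quotienten der Nenner misst. Für festes $k$ und ganzzahlige Daten genügen polynomial viele Blöcke, abgesehen von einer kleinen Menge von Gewichten.

## Introduction

Swarup [19] proved that the maximum of one linear ratio over a polytope is certified by one pair of multiplier vectors $u,v$. Converse theorems [17, 18] and extensions to a concave–convex ratio [16] and to the largest of several ratios [6] followed. All these programs have convex level sets.

Sums of ratios lack this property, and two ratios already give an NP-hard problem [13]. Duals without a gap are known under additional sufficient conditions [8]. There are also convex relaxations [10] and, for a fixed number of ratios under sign assumptions, approximation schemes polynomial in the reciprocal of the error [7, 14].

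This paper asks how many blocks of Swarup's multipliers certify the *exact* maximum of a weighted sum. Finitely many always suffice (Theorem 3), but the number may be proportional to the number of vertices. The main results show that this happens only for exceptional weights.

- For two ratios and real data, the mean number is logarithmic in the number of vertices, whatever the numerators are (Theorem 4).
- For any fixed number of ratios and integer data, the number is polynomial in the length of the data for most weights (Theorem 5).

Only the $k$ weights vary. The polytope and the individual ratios are arbitrary and are not perturbed, and the range of the denominators enters only through its logarithm. We know of no earlier duality theorem for sums of ratios with such bounds.

The dual is a multiple surrogate dual in the sense of Glover [9]; see also [15]. Excluding a small set of objectives is the idea of smoothed analysis. The closest such work is that of Kelner and Nikolova [12] on randomly perturbed quasi-concave objectives of low rank, and our last step resembles the gap arguments of Beier and Vöcking [3]. The skew-symmetric forms in Theorem 4 occur in the optimality conditions of fractional vector programs [20]. The covering in Lemma 3 follows the method of cap coverings [1].

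Transposition is written with a prime, and vectors are compared and divided componentwise. The letter $C$ denotes positive constants depending only on $k$, not always the same. Volume means outer Lebesgue measure, and $\log$ has base 2.

## Sums of Ratios and their Duals

The primal problem is

$$\text{(P—P)}\qquad \text{Maximise } Z=\sum_{i=1}^k w_i\frac{c_i'x}{d_i'x}\quad\text{subject to } Ax=b,\ x\ge0,$$

where

- (i) $A$ is a real $m\times n$ matrix, and the feasible set $S$ is non-empty and bounded, with $V$ vertices;
- (ii) $d_i'x>0$ on $S$ for every $i$;
- (iii) $w\in\Omega=[1,2]^k$.

Other positive weights are brought into $\Omega$ by scaling the numerators. Note that $\log V\le\min(n,\,m\log n)$.

For $z=(y,t)\in\mathbb R^k\times\mathbb R^k$ with $t>0$, put $r(z)=y/t$ and $\Phi(z)=w'r(z)$. The dual problem with $N$ blocks has unrestricted variables $u_i^j,v_i^j\in\mathbb R^m$:

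$$\text{(D—P)}\qquad\text{Minimise } W=\sup\Big\{\Phi(y,t):\ t>0,\ \sum_{i}\big(b'v_i^j\,y_i-b'u_i^j\,t_i\big)\le0\ \text{ for all } j\Big\}\tag{1}$$

$$\text{subject to}\quad\sum_{i=1}^k\Big[b'v_i^j\,(A'u_i^j-c_i)-b'u_i^j\,(A'v_i^j-d_i)\Big]\ge0\qquad(j=1,\dots,N).\tag{2}$$

For $k=N=1$, a feasible solution has $W=b'u/b'v$ if $b'v>0$, and $W=+\infty$ otherwise. This is the dual of [19].

**Theorem 1:** Feasible solutions of (P—P) and (D—P) satisfy $Z\le W$.

**Proof:** Multiply (2) by $x\ge0$ and use $Ax=b$. This gives

$$\sum_i(b'u_i^j\,d_i'x-b'v_i^j\,c_i'x)\ge0.$$

So the point $y_i=c_i'x$, $t_i=d_i'x$ is admitted in (1). ∎

**Theorem 2:** Feasible solutions with $Z=W$ are both optimal.

**Proof:** By Theorem 1, the common value bounds all primal values from above and all dual values from below. ∎

Following Charnes and Cooper [5], put

$$J=\{(c_1'x,\dots,c_k'x,d_1'x,\dots,d_k'x)/d_1'x:\ x\in S\}.$$

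This is a polytope in the hyperplane $t_1=1$ with at most $V$ vertices, and $Z_{\max}=\max_J\Phi$. By homogeneity we may also take $t_1=1$ in (1).

A *cut* is an inequality $p'y\le q't$ valid on $J$. Every affine inequality valid on $J$ becomes a cut when its constant term is multiplied by $t_1$.

**Lemma 1:** For every cut there is a block satisfying (2) with $b'v_i=p_i$ and $b'u_i=q_i$.

**Proof:** Assume $s=p'p+q'q>0$, the other case being trivial. Put $g=\sum(p_ic_i-q_id_i)$. Since $g'x\le0$ on $S$, linear programming duality gives $f$ with $A'f\ge g$ and $b'f\le0$.

Since $S$ is bounded, there is $f_0$ with $A'f_0\ge(1,\dots,1)'$. As $0\notin S$, we have $b'f_0>0$. Adding a non-negative multiple of $f_0$ to $f$, we arrange $b'f=0$.

Choose $e$ with $b'e=1$, and put

$$u_i=q_ie+p_if/s,\qquad v_i=p_ie-q_if/s.$$

The left side of (2) is then $A'f-g\ge0$. ∎

Let $N(w)$ be the least $N\ge1$ for which (D—P) has a feasible solution with $W=Z_{\max}$. Zero blocks may be added. Hence **for every $N\ge N(w)$ the dual has an optimum, equal to the primal optimum.** The sets $\{w:N(w)\le N\}$ are semialgebraic, so $N(w)$ is measurable.

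**Theorem 3:** For all data satisfying (i)–(iii), $N(w)\le CV^{2k}$. If $k=1$, then $N(w)=1$.

**Proof:** The cuts form a cone in $\mathbb R^{2k}$ defined by at most $V$ inequalities. It has at most $CV^{2k}$ generators, and these define $J$ within $t_1=1$. Apply Lemma 1 to them. For $k=1$ the cut $w_1y_1\le Z_{\max}t_1$ suffices. ∎

The case $k=1$ is Swarup's theorem.

## Two Ratios

For $k=2$ write $\tau=t_2$ on the hyperplane $t_1=1$. Let $\tau_{\min},\tau_{\max}$ be the extreme values of $d_2'x/d_1'x$ on $S$, and put $\kappa=\tau_{\max}/\tau_{\min}$.

**Theorem 4:** For $k=2$ and all real data satisfying (i) and (ii),

$$\int_\Omega N(w)\,dw\le C\,\log(2\kappa)\,\log(2V),$$

with an absolute constant $C$.

**Proof:** For $w$ uniform in $\Omega$, the quotient $\omega=w_1/w_2$ lies in $[\frac12,2]$ and has density at most 2. Put $h(\omega)=\max_J(\omega r_1+r_2)$. Call a point with $t_1=1$, $\tau>0$ *bad* if $\omega r_1+r_2>h(\omega)$. We have to exclude all bad points by few cuts.

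For $s>0$ consider the skew-symmetric bilinear form

$$[z,\tilde z]_s=s(t_1\tilde y_1-y_1\tilde t_1)+(t_2\tilde y_2-y_2\tilde t_2).$$

On $t_1=\tilde t_1=1$ it equals $s(\tilde r_1-r_1)+\tau\tilde\tau(\tilde r_2-r_2)$. By the minimax theorem there is $z\in J$ with $[z,\cdot\,]_s\le0$ on $J$. We call $z$ an *$s$-point* and this inequality *its cut*.

*Step 1: two cuts.* Let $z^0$ be an $s_0$-point and $z^1$ an $s_1$-point, where $\lambda=s_1/s_0>1$. Put $\xi=r_1^1-r_1^0$ and $e=r_2^0-r_2^1$. Each point satisfies the cut of the other, so

$$s_0\xi\le\tau^0\tau^1e\le s_1\xi.$$

Thus $\xi,e\ge0$. In particular $r_1$ is non-decreasing in $s$, however the $s$-points are chosen.

Call the pair *active* for $\omega$ if some bad point $z$ satisfies both cuts and has $r_1=r_1^0+\theta\xi$ with $0\le\theta\le1$. For such a point put $f=r_2^0-r_2$. The cuts read

$$s_0\theta\xi\le\tau^0\tau f,\qquad \tau^1\tau(e-f)\le s_1(1-\theta)\xi.\tag{3}$$

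If $\theta\xi=0$ then $r\le r^0$, and if $(1-\theta)\xi=0$ then $r\le r^1$. Both are impossible for a bad point. Hence $\xi>0$, $0<\theta<1$ and $f>0$.

Define $\varphi\in(0,\theta)$ by $(1-\varphi)/\varphi=\lambda(1-\theta)/\theta$, and put $\bar z=(1-\varphi)z^0+\varphi z^1\in J$. Eliminating $\tau$ from (3) gives

$$\frac{e-f}{f}\le\frac{(1-\varphi)\tau^0}{\varphi\tau^1},\qquad\text{that is,}\qquad f\ge\frac{\varphi\tau^1e}{(1-\varphi)\tau^0+\varphi\tau^1}=r_2^0-\bar r_2.$$

So $r_2\le\bar r_2$. Also $r_1-\bar r_1=(\theta-\varphi)\xi=(\lambda-1)\varphi(1-\theta)\xi$. Therefore

$$h(\omega)<\omega r_1+r_2\le\omega\bar r_1+\bar r_2+2(\lambda-1)\varphi(1-\varphi)\xi.\tag{4}$$

*Step 2: the weights for which a pair is active.* The function

$$\psi(\rho)=\max_{1/2\le\nu\le2}\big(\nu\rho-h(\nu)\big)$$

is convex, has slopes in $[\frac12,2]$, and satisfies $\psi(r_1)\le-r_2$ on $J$. The convex function $G(\rho)=\psi(\rho)+h(\omega)-\omega\rho$ is non-negative. By (4),

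$$G(\bar r_1)<2(\lambda-1)\varphi(1-\varphi)\xi.$$

Compare this value with $G(r_1^0)\ge0$ and $G(r_1^1)\ge0$. With $\psi_\pm$ denoting the one-sided derivatives, convexity gives

$$\psi_+(r_1^0)-2(\lambda-1)<\omega<\psi_-(r_1^1)+2(\lambda-1).$$

Since $\min\{\frac32,4(\lambda-1)\}\le5\ln\lambda$, the pair is active on a set of $\omega$ of length at most

$$\big(\text{increase of the slope of }\psi\text{ on the open interval }(r_1^0,r_1^1)\big)+5\ln\lambda.\tag{5}$$

*Step 3: a partition independent of $\omega$.* The cone of cuts has at most $CV^4$ generators. Choose at most four generators and at most four vertices of $J$. Consider the set of $s$ for which some $z$ in the convex hull of these vertices has $[z,\cdot\,]_s$ in the cone of these generators.

This set is defined by a formula of bounded size. It is therefore a union of at most $C$ intervals and points [2]. By Carathéodory's theorem these sets cover $(0,\infty)$.

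Hence there is a partition

$$\tfrac12\tau_{\min}^2=s_0<s_1<\dots<s_M=2\tau_{\max}^2,\qquad M\le(2V)^C,$$

with the following property. For each interval $(s_j,s_{j+1})$ there are at most four cuts which imply, for every $s$ in the interval, the cut of some $s$-point.

Fix an $s_j$-point $z^j$ for each $j$. Repeated bisection of the index interval $[0,M]$ gives a binary tree of depth $\lceil\log M\rceil$ with leaves $[j,j+1]$. Call a node $[i,j]$ active if the pair $z^i,z^j$ is active. Nodes of equal depth do not overlap. By (5), the mean number of active nodes at any one depth is at most

$$2\big(\tfrac32+5\ln(4\kappa^2)\big).\tag{6}$$

*Step 4: the dual solution.* Take the following cuts:

- the bounds $\tau_{\min}\le\tau\le\tau_{\max}$, and the cuts of $z^0$ and $z^M$;
- for each active inner node, the cut at its point of bisection;
- for each active leaf, the cuts of Step 3.

By (6), their mean number is at most $C\log(2\kappa)\log(2V)$.

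Suppose that a bad point $z$ satisfies them all. If $r_1\le r_1^0$, the cut of $z^0$ gives $r_2-r_2^0\le\frac12(r_1^0-r_1)$. If $r_1\ge r_1^M$, the cut of $z^M$ gives $r_2-r_2^M\le-2(r_1-r_1^M)$. In neither case is $z$ bad.

So $z$ makes the root active. Whenever it makes an inner node active, it satisfies the bisecting cut and makes one of the children active. Thus it makes a leaf $[j,j+1]$ active.

Subdivide $[s_j,s_{j+1}]$ so that consecutive quotients $\lambda$ are arbitrarily close to 1. At each point $s$ of the subdivision, $z$ satisfies the cut of an $s$-point. So $z$ makes some consecutive pair active. Since $\xi$ is bounded by the range of $r_1$ on $J$, letting $\lambda\to1$ in (4) gives $\omega r_1+r_2\le h(\omega)$. This is a contradiction, and Lemma 1 completes the proof. ∎

## Any Fixed Number of Ratios

The ordering used above is not available for $k\ge3$. We show instead that, for most weights, convex combinations of nearly optimal points are nearly optimal. Two classical results are used.

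- *John's theorem* [11]. In suitable affine coordinates, a convex body in $\mathbb R^l$ contains a unit ball and lies in the concentric ball of radius $l$.
- *The Remez inequality* [4]. If $P$ is a polynomial of degree at most $d$, $G\subset\mathbb R^l$ is a convex body, and $E\subset G$ is measurable with positive volume, then $\max_G|P|\le(4l\operatorname{vol}G/\operatorname{vol}E)^d\sup_E|P|$.

In Lemmas 2–5, $K$ is a non-empty compact convex subset of $\mathbb R^k\times[1,2]^k$. For $\mu\in\Omega$, $z\in K$ and $a>0$ put

$$h(\mu)=\max_K\mu'r,\qquad \sigma_\mu(z)=h(\mu)-\mu'r(z),\qquad T(z,a)=\{\mu\in\Omega:\sigma_\mu(z)\le a\}.$$

The slack $\sigma_\mu(z)$ is non-negative, continuous and convex in $\mu$.

For $z^0,z^1\in K$ write $z^\theta=(1-\theta)z^0+\theta z^1$ and $\Delta=r(z^1)-r(z^0)$. Then

$$r_i(z^\theta)=r_i(z^0)+\theta\,\frac{t_i^1\Delta_i}{t_i^\theta}=r_i(z^1)-(1-\theta)\frac{t_i^0\Delta_i}{t_i^\theta}.\tag{7}$$

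**Lemma 2:** Let $M\ge1$.

(a) If $\sigma_w(z)\le a/2$, then $T(z,Ma)\subset w+2M\,(T(z,a)-w)$.

(b) Let $\mu=\lambda\mu^1+(1-\lambda)\mu^2$, where $\mu^1,\mu^2\in T(\tilde z,a)$ and $0<\lambda\le1$. If $\sigma_\mu(z)\le Ma$, then $\sigma_{\mu^1}(z)\le(M+2)a/\lambda$.

(c) If $\mu^0\in T(z^0,a)$, $\mu^1\in T(z^1,a)$ and $\mu^0/t^0=\mu^1/t^1$, then $\sigma_{\mu^1}(z^0)\le Ca$.

**Proof:** Part (a) follows from convexity of the slack.

For (b), the function $\sigma_\mu(z)-\sigma_\mu(\tilde z)$ is linear in $\mu$. It is at most $Ma$ at $\mu$ and at least $-a$ at $\mu^2$. So it is at most $(M+1)a/\lambda$ at $\mu^1$.

For (c), let $\pi=\mu^0/t^0$ and $G(\theta)=\sum_i\pi_it_i^0t_i^1\Delta_i/t_i^\theta$. By (7),

$$\theta G(\theta)\le a,\qquad-(1-\theta)G(\theta)\le a.$$

Hence $|G|\le3a$ on $[\frac13,\frac23]$. Now $G\prod t_i^\theta$ is a polynomial of degree less than $k$, and $1\le\prod t_i^\theta\le2^k$. The Remez inequality gives $|G(0)|\le Ca$. Finally, $G(0)=\sigma_{\mu^1}(z^0)-\sigma_{\mu^1}(z^1)$. ∎

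For each $w\in\Omega$ fix a maximiser $z_w$ of $w'r$ on $K$. When $a$ is given, write $T_w=T(z_w,a)$. This is a convex body containing $w$.

**Lemma 3:** Let $a>0$ and $0<\alpha,\beta\le1$. For all $w$ outside a set of volume at most $C\sqrt\alpha/\beta$,

$$|(\mu-w)'(r(z)-r(z_w))|<\beta a\quad\text{whenever }\mu\in T_w,\ z\in K,\ \sigma_w(z)\le\alpha a.$$

**Proof:** Put $\chi=\sqrt\alpha/\beta$ and $\rho=4k^2\alpha/\beta$. We may assume $\rho\le\chi$, since otherwise $\chi\ge1/(4k^2)$ and there is nothing to prove.

Call the image of $T_w$ under the homothety of ratio $\frac12$ about its centroid the *core* of $T_w$. Choose a maximal family of weights $w_\nu$ with disjoint cores, and write $z_\nu=z_{w_\nu}$. The family is countable.

The centroid of a convex body in $\mathbb R^k$ divides every chord through it in a ratio at most $k:1$. So, for any $\mu^1\in T_w$, each point of the core has the form $\lambda\mu^1+(1-\lambda)\mu^2$ with $\mu^2\in T_w$ and $\lambda=1/(2k+2)$. Every core meets a chosen core. By Lemma 2(b), every $T_w$ therefore lies in one of the sets $U_\nu=T(z_\nu,Ca)$. By Lemma 2(a), $\sum\operatorname{vol}U_\nu\le C$.

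Fix $\nu$ and use John's coordinates for $U_\nu$, with basis vectors $e_1,\dots,e_k$. Suppose that $T_w\subset U_\nu$ and that the assertion fails for $w$, $\mu$ and $z$. The coordinates of $\mu-w$ are at most $2k$ in modulus. So for some $i$,

$$|e_i'(r(z)-r(z_w))|\ge\beta a/(2k^2).$$

Estimate $h$ from below by $z$ at one of the points $w\pm\rho e_i$, and by $z_w$ at the other. If both points lie in $U_\nu$, this gives

$$h(w+\rho e_i)+h(w-\rho e_i)-2h(w)\ge2\alpha a-\alpha a=\alpha a.\tag{8}$$

Here $h$ may be replaced by the convex function $\mu\mapsto\sigma_\mu(z_\nu)$, whose values on $U_\nu$ lie in $[0,Ca]$. On a chord of $U_\nu$ parallel to $e_i$, its slope has modulus at most $Ca/\chi$ at distance at least $\chi$ from the ends.

Remove a length $2\chi$ at each end of the chord. On the rest, the left side of (8) is non-negative and has integral at most $C\rho^2a/\chi$. So (8) holds there on a set of length at most $C\rho^2/(\alpha\chi)\le C\chi$.

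By Fubini's theorem, the exceptional $w$ with $T_w\subset U_\nu$ have volume at most $C\chi\operatorname{vol}U_\nu$. Now sum over $\nu$. ∎

Write $X(\eta)=\{z\in K:\sigma_w(z)\le\eta\}$.

**Lemma 4:** Let $\eta>0$ and $0<\delta<1$. For all $w$ outside a set of volume at most $\delta$,

$$\operatorname{conv}X(\eta)\subset X\big((2/\delta)^C\eta\big).$$

**Proof:** Let $D>0$ and $0<\varepsilon\le\frac14$. We first show that the weights $w$ for which $K$ contains a segment with

$$\sigma_w(z^0),\ \sigma_w(z^1)\le\varepsilon^6D,\qquad D/2\le\max_{0\le\theta\le1}\sigma_w(z^\theta)\le D\tag{9}$$

have volume at most $C\varepsilon$.

Put $a=D/\varepsilon^2$. Apply Lemma 3 with $(\alpha,\beta)=(\varepsilon^2,\frac14)$ and with $(\alpha,\beta)=(\varepsilon^8,\varepsilon^3)$. This discards a set of volume at most $C\varepsilon$. For each remaining $w$ that satisfies (9), fix such a segment. For all $\mu\in T_w$ and $\theta\in[0,1]$ we then have

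$$|\sigma_\mu(z^\theta)-\sigma_\mu(z_w)|\le a/4+D\le a/3,\qquad|\mu'\Delta|\le3\varepsilon D.\tag{10}$$

Define

$$H_w=w+\tfrac12(T_w-w),\qquad \Xi_w=\{\mu/t^\theta:\ \mu\in H_w,\ 0\le\theta\le1\}\subset[\tfrac12,2]^k.$$

*Step 1: $\Xi_w$ is large.* By (7),

$$\mu'r(z^\theta)=(1-\theta)\mu'r(z^0)+\theta\mu'r(z^1)+\theta(1-\theta)g(\mu,\theta),$$

where

$$g(\mu,\theta)=\sum_i\frac{\mu_i(t_i^1-t_i^0)\Delta_i}{t_i^\theta}.$$

By (9), $|g(w,\theta)|\ge D$ for some $\theta$. Apply the Remez inequality to the polynomial $g\prod t_i^\theta$. It shows that $|g|\ge D/C$ on a compact subset of $H_w\times[0,1]$ of at least half the volume.

Let $Y$ be the image of this subset under $(\mu,\theta)\mapsto(\mu/t^\theta,\theta)$. Then $Y\subset\Xi_w\times[0,1]$ and $\operatorname{vol}Y\ge\operatorname{vol}T_w/C$.

For fixed $\pi$, the function $\theta\mapsto\sum_i\pi_it_i^\theta\Delta_i$ is affine. If $(\pi,\theta)\in Y$ and $\pi=\mu/t^\theta$, its slope is $g(\mu,\theta)$ and its value at $\theta$ is $\mu'\Delta$. By (10), the fibre of $Y$ over $\pi$ therefore has length at most $C\varepsilon$. Consequently

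$$\operatorname{vol}T_w\le C\varepsilon\operatorname{vol}\Xi_w.\tag{11}$$

*Step 2: if $\Xi_w$ meets $\Xi_{\tilde w}$, then $\tilde w\in w+C(T_w-w)$.* Let $\mu/t^\theta=\tilde\mu/\tilde t^{\varphi}$ be a common point. By (10), $\sigma_\mu(z^\theta)\le2a$ and $\sigma_{\tilde\mu}(\tilde z^{\varphi})\le2a$. Lemma 2(c) gives $\sigma_{\tilde\mu}(z^\theta)\le Ca$. Since $\tilde\mu$ is the midpoint of $\tilde w$ and a point of $T_{\tilde w}$, Lemma 2(b) gives $\tilde w\in T(z^\theta,Ca)$.

Next, $T(z^\theta,a/2)\subset T_w$. Indeed, the segment from $w$ to a weight outside $T_w$ contains a weight at which $z_w$ has slack exactly $a$. There $z^\theta$ has slack at least $2a/3$, by (10). At $w$ its slack is at most $D\le a/4$. By convexity, its slack at the far end exceeds $a/2$.

Lemma 2(a), applied to $z^\theta$ at the level $a/2$, now proves the assertion of this step.

*Step 3: conclusion.* Choose a maximal disjoint family of the sets $\Xi_w$. Their volumes add up to at most $C$. By Step 2 and (11), the remaining weights satisfying (9) have volume at most $C\varepsilon$, as claimed.

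Let $B\ge4^6$. Apply the claim with $D=2^jB\eta$ and $\varepsilon=(2^jB)^{-1/6}$ for $j=1,2,\dots$. Outside a set of volume $CB^{-1/6}$, every segment with ends in $X(\eta)$ lies in $X(B\eta)$.

Use this at the levels $\eta,B\eta,\dots,B^{2k-1}\eta$. By Carathéodory's theorem, $\operatorname{conv}X(\eta)\subset X(B^{2k}\eta)$ outside a set of volume $CB^{-1/6}$. Take $B=(C/\delta)^6$. ∎

**Lemma 5:** Suppose $|r_i|\le R$ on $K$ for all $i$. Let $0<\varepsilon\le R$ and $0<\delta<1$. For all $w$ outside a set of volume at most $\delta$, there are at most $\big(\delta^{-1}\log(4R/\varepsilon)\big)^C$ affine inequalities, valid on $K$, which together with $t\in[1,2]^k$ imply $\Phi\le h(w)+\varepsilon$.

**Proof:** Put $\eta_j=4kR\,2^{-j}$ for $j=0,\dots,l$, with $l$ to be chosen. Let

$$K_j=\operatorname{conv}X(\eta_j),\qquad E_j=K_j-K_j.$$

Then $K_0=K$ and $z_w\in K_j$. By Lemma 4, outside a set of volume $\delta$ we have $K_j\subset X(B\eta_j)$ for all $j\le l$, where $B=(2(l+1)/\delta)^C$.

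The polynomial $(\Phi-h(w))\prod t_i$ has degree at most $k$, and its modulus on $K_j$ is at most $2^kB\eta_j$. Use John's coordinates in the affine hull of $K_j$, and the equivalence of norms on polynomials of degree at most $k$. They show that this polynomial, and its derivatives along vectors of $E_j$, are bounded by $CB\eta_j$ on $z_w+3E_j$.

The $t$-components of vectors of $E_j$ have modulus at most 1. Hence, with $H=CB\ge1$,

$$|\Phi(z)-\Phi(\tilde z)|\le H\lambda\eta_j\quad\text{if } z,\tilde z\in z_w+3E_j,\quad t,\tilde t\in[1,2]^k,\quad z-\tilde z\in\lambda E_j.\tag{12}$$

Now take $\lambda=1/(2H)$. By (12), $z_w+\lambda(K_j-z_w)\subset X(\eta_{j+1})$. Therefore

$$\lambda E_j\subset E_{j+1}.\tag{13}$$

In particular all the $E_j$ span the same subspace.

Choose at most $C$ inequalities defining a polyhedron between $z_w+E_0$ and $z_w+2E_0$. For each $j<l$, cover $z_w+2E_j$ by at most $(C/\lambda)^{2k}$ translates of $\frac\lambda2E_j$. For each translate that misses $K$, add an inequality valid on $K$ and violated throughout the translate.

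Let $z$ satisfy all these inequalities, with $t\in[1,2]^k$ and $\Phi(z)\ge h(w)$. We show by induction that $z\in z_w+2E_j$ for all $j\le l$. This holds for $j=0$.

If it holds for some $j<l$, then $z$ lies in a translate that meets $K$. So $z-\tilde z\in\lambda E_j$ for some $\tilde z\in K$. By (12), $\tilde z\in X(\eta_{j+1})\subset z_w+E_{j+1}$. By (13), $z\in z_w+2E_{j+1}$.

A last use of (12) gives $\Phi(z)\le h(w)+2H\eta_l$. This is at most $h(w)+\varepsilon$ for $l=\lceil C\log(4R/(\varepsilon\delta))\rceil$. The number of inequalities is at most $C+l(CH)^{2k}$, which is within the stated bound. ∎

**Theorem 5:** For each $k$ there is a constant $\gamma$ with the following property. Let the data satisfy (i) and (ii) and be integers. Let $L\ge2$ be an integer such that all minors of the matrix with rows

$$(A\ \ b),\qquad(c_i'\ \ 0),\qquad(d_i'\ \ 0)\qquad(i=1,\dots,k)$$

have modulus at most $2^L$. Then, for $0<\delta<1$,

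$$N(w)\le(L/\delta)^\gamma$$

for all $w\in\Omega$ outside a set of volume at most $\delta$.

**Proof:** By Cramer's rule, the cone over $J$ is generated by integer vectors with entries of modulus at most $2^L$. So on $J$,

$$|y_i|\le2^L,\qquad2^{-L}\le t_i\le2^L.\tag{14}$$

Let $\mathcal F$ be the family of all integer cuts with coefficients of modulus at most $2^{CL}$. For a suitable $C$, it contains the bounds (14) and defines $J$ within $t_1=1$. It has at most $2^{CL}$ members. Let $0<\varepsilon\le1$.

*Step 1: a gap of at most $\varepsilon$.* Cover the range of $t$ in (14) by $(2L)^k$ boxes $Q=\prod[2^{a_i},2^{a_i+1}]$. Put $J_Q=\{z\in J:t\in Q\}$.

If $J_Q$ is empty, Helly's theorem gives at most $C$ members of $\mathcal F$ that exclude all points with $t_1=1$ and $t\in Q$.

Otherwise divide $y_i$ and $t_i$ by $2^{a_i}$, which leaves the ratios unchanged. Apply Lemma 5 to the rescaled $J_Q$, with $R=4^L$ and with $\delta/(2(2L)^k)$ in place of $\delta$. By Farkas' lemma and Carathéodory's theorem, each resulting inequality follows from $t_1=1$, $t\in Q$ and at most $C$ members of $\mathcal F$.

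Collect these members for all boxes, and add (14). For $w$ outside a set of volume $\delta/2$, we obtain at most

$$\big(\delta^{-1}L\log(4^{L+1}/\varepsilon)\big)^C\tag{15}$$

cuts. They define a polytope $P\supset J$ in $t_1=1$ with

$$0\le\max_P\Phi-\max_J\Phi\le\varepsilon.\tag{16}$$

*Step 2: the gap is zero.* Call a non-empty affine subspace of $t_1=1$ a *flat* if it is defined by at most $2k$ members of $\mathcal F$ taken as equations. There are at most $2^{CL}$ flats. Each maximum in (16) is attained in the relative interior of a face. It is therefore a critical value of $\Phi$ on the part $t>0$ of a flat.

For two flats, let $\Sigma$ be the set of pairs $(w,\lambda)$ such that $\lambda$ is the difference of a critical value on the first and a critical value on the second. For each $w$ there are finitely many such $\lambda$, by the semialgebraic Sard theorem [2]. So $\Sigma$ has no interior point.

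The set $\Sigma$ is defined by a formula that depends only on $k$, with the integer coefficients of the flats as parameters. Eliminate the quantifiers from this formula [2], and then substitute the parameters. Let $F(w,\lambda)$ be the product of those resulting polynomials which are not identically zero. Then $F$ vanishes on $\Sigma$, since otherwise $\Sigma$ would have an interior point. It has degree at most $C$ and integer coefficients of modulus at most $2^{CL}$.

Divide $F$ by a power of $\lambda$ so that $F(w,0)\not\equiv0$. If $(w,\lambda)\in\Sigma$ with $w\in\Omega$ and $0<\lambda\le\varepsilon$, then

$$|F(w,0)|\le2^{CL}\varepsilon.$$

Since $F(w,0)$ has a non-zero integer coefficient, $\max_\Omega|F(w,0)|\ge1/C$. By the Remez inequality, these $w$ have volume at most $C(2^{CL}\varepsilon)^{1/C}$.

Sum over all pairs of flats, and choose $\varepsilon=(\delta2^{-L})^{C_1}$ with $C_1=C_1(k)$ large. The total volume is then at most $\delta/2$.

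For all remaining weights the difference in (16) is zero, and (15) is at most $(L/\delta)^\gamma$. Lemma 1 turns the cuts into a dual solution with $W=Z_{\max}$. ∎

## Numerical Examples

Let $p\ge20$ and $\tau_j=1+j/p$ for $j=0,\dots,p$. On the simplex $x\ge0$, $\sum x_j=1$, put

$$\tau=\sum\tau_jx_j,\qquad\zeta=\sum\tau_j^2x_j.$$

Reading the constant 1 as $\sum x_j$, consider

$$\text{(a)}\quad Z=w_1\frac\tau1+w_2\frac{-3(\zeta+1)}\tau,\qquad\qquad\text{(b)}\quad Z=w_1\frac\tau1+w_2\frac{-\zeta}\tau.$$

Here $V=p+1$ and $\kappa=2$. After numerators and denominators are multiplied by $p^2$, the data are integers with $L=O(\log p)$.

Put $\omega=w_1/w_2$ and $M=Z_{\max}/w_2$. The inequality $Z\le Z_{\max}$ reads $\zeta\ge g(\tau)$, where

$$\text{(a)}\quad g=\tfrac13(\omega\tau^2-M\tau)-1,\qquad\qquad\text{(b)}\quad g=\omega\tau^2-M\tau.$$

These regions are convex for every $M$, so the maximum is attained at a vertex.

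Take a dual solution with $N$ blocks and $W=Z_{\max}$, and restrict its cuts to the plane of $J$, with coordinates $(\tau,\zeta)$. For $1\le\tau\le2$, the least admitted $\zeta$ is a piecewise linear function $f(\tau)$ with at most $N$ pieces. It satisfies

$$g(\tau)\le f(\tau)\le\tau^2+1/(4p^2).\tag{17}$$

*Example (a).* At the vertices, $Z/w_2=-(3-\omega)\tau-3/\tau$. This concave function is largest at $\sqrt{3/(3-\omega)}\in[1.09,1.74]$. So an optimal vertex $\tau^*$ lies in $(1,1.8)$.

The quadratic $\tau^2-g$ has leading coefficient in $(0,1)$, vanishes at $\tau^*$, and is non-negative at $\tau^*-1/p$. Hence its value at $\tau^*+s$ is at most $s(s+1/p)$ for $s\ge0$.

Suppose that $f$ is linear on $[\tau^*+\alpha,\tau^*+\beta]$, where $\alpha\ge1/p$ and $\beta\ge2\alpha$. The leading coefficient of $g$ is at least $\frac16$. So (17) gives

$$\tfrac16\alpha(\beta-2\alpha)\le(f-g)(\tau^*+2\alpha)\le7\alpha^2,$$

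that is, $\beta\le44\alpha$. The pieces must cover $[\tau^*+\frac1p,\tau^*+\frac15]$. Therefore

$$N(w)\ge\frac{\log(p/5)}{\log44}\qquad\text{for every }w\in\Omega.$$

The order $\log V$ in Theorem 4 is thus best possible, already for $\kappa=2$.

*Example (b).* Let $|\omega-1|\le p^{-2}$. Then $M\le2p^{-2}$, and $\tau^2-g\le8p^{-2}$ on $[1,2]$. At the midpoint of a linear piece of length $s$, (17) gives $\omega s^2/4\le33/(4p^2)$. So $s<9/p$, and

$$N(w)\ge p/9$$

on a set of weights whose volume is of order $p^{-2}$. For these weights $N(w)$ is at least proportional to $V$, and exponential in $L$. Hence neither Theorem 4 nor Theorem 5 can hold for every weight, and a positive power of $1/\delta$ is needed in Theorem 5.

**Remark:** The constraints (2) are checked by substitution. The inequality $W\le\lambda$ is a statement about $2k$ real variables with $N$ linear constraints. For fixed $k$ it is decided with a number of arithmetic operations polynomial in $N$ [2]. The optimal dual solutions of Theorems 4 and 5 are therefore certificates of global optimality that can be checked without solving the primal problem.

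**Conclusion:** Swarup's duality theorem holds for every weighted sum of linear ratios satisfying (i)–(iii), once several blocks of multipliers are admitted. One ratio needs one block. Two ratios with bounded $\kappa$ need $O(\log V)$ blocks on average over the weights, and this order is sharp. Any fixed number of ratios with integer data needs polynomially many blocks for most weights. We have not determined the best exponent $\gamma$. Nor have we shown whether, for $k\ge3$ and real data, $L$ can be replaced by $\log V$ and the logarithm of the range of the denominators.
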